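# A Cubic Regularized Method with Logarithmically Many Full Passes and the Oracle Complexity of Finite Sums over Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an average of $N$ functions with $L$-Lipschitz Riemannian Hessians and initial gap $\Delta$ on the manifold of $p\times p$ positive definite matrices. No bound is assumed on the gradients, their variance, or the Hessians. For each fixed $p\ge2$, small $\epsilon$ and $N\ge L^2/\epsilon^2$, we show that finding an $(\epsilon,\sqrt{L\epsilon})$-second-order stationary point takes $\tilde\Theta(N+L^2\Delta\epsilon^{-3})$ second-order oracle calls. Thus $N$ enters only additively, whereas in high-dimensional Euclidean space a term $N^{3/4}L^{1/2}\Delta\epsilon^{-3/2}$ is unavoidable. Curvature controls the sampling noise in every direction except that of $\log\det$. The proposed algorithm moves along this direction without estimating the slope of the objective. It infers which way to go from the hypothesis that it has not yet met a solution, continues until the hypothesis becomes contradictory, and then locates a solution with logarithmically many passes over the data.

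## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal M}\ F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad \mathcal M=\mathbb R\times\mathcal N, \tag{1}$$

where $\mathcal N$ is a curved Riemannian manifold and each $f_i$ has an $L$-Lipschitz Hessian. Zhang and Davanloo Tajbakhsh [1] proposed a Riemannian variance-reduced cubic Newton method, R-SVRC, which reads all $N$ components at the start of each of its polynomially many epochs. Their two test problems lead to manifolds of the form (1).

**Example 1 (Scale matrices).** The cone $\mathcal S^p_{++}$, with metric $\operatorname{tr}(X^{-1}UX^{-1}V)$, is the parameter space for the scale of a Student's t-distribution. It is the product of a line, with coordinate $t=p^{-1/2}\log\det X$, and $\mathcal N=\{\det X=1\}$. Adding arbitrary quadratics in $t$ to the components leaves $L$ unchanged. Hence $L$ bounds neither the variance of the gradients nor their Lipschitz constants.

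**Example 2 (Linear classifiers).** A classifier with a unit normal vector and a free intercept is a point of the product of a line and a sphere.

Both manifolds have exactly one flat direction. We ask whether that direction forces the repeated full passes which are necessary in Euclidean space. It does not.

### 1.1 Related Work

Cubic regularization is due to Nesterov and Polyak [2]. Its variance-reduced version [3] and R-SVRC [1] use $\tilde O(N+N^{4/5}L^{1/2}\Delta\epsilon^{-3/2})$ oracle calls. In Euclidean space, Zhou and Gu [4] obtain the exponent $3/4$. Wu et al. [5] prove that, in the worst case over dimensions, the complexity of first-order stationarity is exactly

$$\Theta\big(N+N^{3/4}L^{1/2}\Delta\epsilon^{-3/2}\big). \tag{2}$$

If the gradients are Lipschitz and their variance is bounded in all directions, R-SPIDER [6] attains the rate $\epsilon^{-3}$. This rate is optimal for stochastic second-order oracles in high dimension [7]. As Example 1 shows, these hypotheses are not available here.

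Bisection finds stationary points on a line with logarithmically many queries [8], while polynomially many are needed in the plane [9]. Bisection alone does not solve (1), because each move in $\mathcal N$ changes the function on the line and can invalidate the current bracket.

Our gradient estimator is a form of nested variance reduction [10]. Our lower bound borrows two ideas: hiding a minimizer in hyperbolic volume, from Hamilton and Moitra [11] (see also [12]), and weakly biased tables with exact column sums, from Peng, Tang and Jia [13].

### 1.2 Contributions

(i) We give an algorithm for (1) that uses logarithmically many full passes, together with a number of sampled calls that does not depend on $N$ (Theorem 4.1). Up to logarithms, it replaces $N^{3/4}$ in (2) by $n^{3/4}$ whenever $N\ge n=(L/\kappa\epsilon)^2$, where $\kappa$ measures the curvature of $\mathcal N$. For instance, on a fixed cone with $L=\Delta=1$ and $N=\epsilon^{-3}$, the rate of [1] is $\epsilon^{-3.9}$, the rate (2) is $\epsilon^{-3.75}$, and ours is $\tilde O(\epsilon^{-3})$.

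(ii) We prove a lower bound on $\mathcal S^p_{++}$ that matches this up to logarithms. It holds for all randomized algorithms, already for $2\times2$ matrices and for first-order stationarity (Theorem 5.1).

### 1.3 Preliminaries and Notation

The manifold $\mathcal N$ is complete and connected, $\mathcal M$ has the product metric, and $d=\dim\mathcal M$. The first coordinate $t(x)$ is the *height* of $x$. The unit field $e=\operatorname{grad}t$ and the orthogonal projection $P$ onto $e^\perp$ are parallel. We write $\Gamma$ for parallel transport and $\mathrm{Rm}$ for the curvature tensor.

**Definition 1.1 (Curvature parameter).** $\mathcal N$ is *$\kappa$-curved* if, for every unit tangent vector $w$, there are unit vectors $u,v$ at the same point with $\|\mathrm{Rm}(u,v)w\|\ge\kappa$.

Unit spheres and hyperbolic spaces of dimension at least two are $1$-curved.

**Definition 1.2 (Oracle and solution).** A second-order oracle (SO) call at $(i,x)$ returns $f_i(x)$, $\operatorname{grad}f_i(x)$ and $\operatorname{Hess}f_i(x)$. A *pass* consists of the $N$ calls at one point. A *solution* is a point $x$ with $\|\operatorname{grad}F(x)\|\le\epsilon$ and $\lambda_{\min}(\operatorname{Hess}F(x))\ge-\sqrt{L\epsilon}$.

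Only oracle calls are counted, and subproblems are solved exactly. Throughout,

$$G=\frac{2L}{\kappa},\quad R=\sqrt{\frac GL},\quad r=\frac1{400}\sqrt{\frac\epsilon L},\quad \gamma=2Lr^3,\quad n=\Big(\frac{L}{\kappa\epsilon}\Big)^2,\quad T=1+\frac{\Delta\sqrt\kappa}{\epsilon}.$$

We use the following form of Hoeffding's inequality [14, 15]. Consider i.i.d. vectors, or symmetric $d\times d$ matrices, with norm (respectively, operator norm) at most $A$. The average of $O(1+(A/\eta)^2\log(2d/\delta))$ of them is within $\eta$ of the mean with probability at least $1-\delta$.

## 2 Proposed Algorithm

Suppose that $F$ cannot be decreased locally at the current height. Unless a solution is nearby, $F$ decreases upward or downward, but sampling does not tell us which. Suppose also that we arrived by an upward move that we believe was a descent.

Add the change of $F$ along that move to its change along the downward move now available across the same heights. Every function of the height cancels from this sum, and the sum can be estimated by sampling. If it is sufficiently negative, we go down, since the round trip is a real decrease. Otherwise the two moves cannot both be descents, and we go up.

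Eventually our beliefs imply $F<\inf F$. Bisection then finds a correct belief followed by an incorrect one, and a solution lies where they meet. Comparisons between distant points are noisy, so we apply this idea on several scales. The following definitions make it precise.

**Definition 2.1 (Chain).** A *labelled point* is a pair $a=(x_a,\ell_a)\in\mathcal M\times\mathbb R$. Its *slack* is $S(a)=\ell_a-F(x_a)$, which one pass evaluates.

An upward (downward) *chain* is a family $(a_t)$ of labelled points, indexed by a compact interval and ordered by increasing (decreasing) $t$, in which $a_t$ has height $t$. The interval may be a single point, and no continuity is required.

A *drop* is a pair of points $a,a'$ of a chain, with $a$ earlier, such that $S(a')<S(a)-\gamma$.

Labels record the change of $F$ that the algorithm believes it has achieved, so a drop refutes a belief. Adding a constant to all labels does not change the drops.

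**Definition 2.2 (Fork).** A *$(D,\rho,q)$-fork at $x$* consists of an upward and a downward chain, both starting at height $t(x)$, with the following properties.

- **(F1)** All points lie within distance $\rho$ of $x$. All labels are at most $0$, and the last label of each chain is at most $-D$.
- **(F2)** The first point of each chain has slack at least $-F(x)-\gamma$.
- **(F3)** Given one drop in each chain, a solution can be computed with at most $q$ passes.

**Level 0.** At a point $z$, suppose we have a quadratic model $Q_z(w)=\langle v_z,w\rangle+\frac12\langle U_zw,w\rangle$. For $|s|\le r$, let $w_s$ be a minimizer of largest norm in

$$\min\big\{Q_z(w)+64L\|w\|^3:\ \|w\|\le r,\ \langle w,e\rangle=s\big\}. \tag{3}$$

The feasible sets vary continuously with $s$, so limits of minimizers are minimizers. The set $\{s:\|w_s\|=r\}$ is therefore closed, and it contains $\pm r$. Let $s_+$ be its least nonnegative element and $s_-$ its greatest nonpositive element. The two chains of the level-0 fork consist of the points

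$$\big(\operatorname{Exp}_z w_s,\ -64L\|w_s\|^3\big),$$

with $s$ running from $0$ to $s_+$ and from $0$ to $s_-$.

**Higher levels.** Algorithm 1 builds a deeper fork from forks with parameter $D$. It has an upward and a downward side. Each side keeps a stack of chains, called *pieces*, and a labelled point, called the *tip*. To *request a fork at a tip $b$* means to build a fork at $x_b$ and add $\ell_b+D/4$ to all its labels.

> **Algorithm 1: Extend$(x,m)$**
>
> Start with both stacks empty and both tips equal to $(x,-D/4)$. Perform $m$ rounds as follows.
>
> **Restart.** If a stack is empty, request a fork at its tip. Replace the contents of the two stacks by the two chains of this fork, and make their last points the tips. This ends the round.
>
> Otherwise each side makes one step. We describe the upward side; the downward side is its mirror image.
>
> 1. Let $(a_t)_{t\in[t_0,t_2]}$ be the top piece. Request a fork at the tip, and let $(c_t)_{t\in[t',t_2]}$ be its downward chain. Put $t_1=\max\{t_0,t'\}$.
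> 2. Compute an estimate $\hat\Sigma$, with error at most $D/16$, of
> $$\Sigma=[S(a_{t_2})-S(a_{t_1})]+[S(c_{t_1})-S(c_{t_2})].$$
> 3. **Push.** If $\hat\Sigma<-D/8$, push the upward chain of the new fork and make its last point the tip.
> 4. **Retreat.** Otherwise make $c_{t_1}$ the tip and restrict the top piece to $[t_0,t_1]$. Remove that piece if $t_1=t_0$.
>
> **Output.** On each side, concatenate the pieces, omitting the last point of each, and append the tip.

A level-$k$ fork is the output of Extend$(\cdot,m_k)$ run with level-$(k-1)$ forks and $D=D_{k-1}$. The parameters are $D_0=64Lr^3$, $D_k=m_kD_{k-1}/4$, $m_1=\lfloor R/r\rfloor$ and, for $k\ge2$,

$$m_k=4B_k,\qquad B_k=\max\Big\{2,\Big\lceil\min\big\{\sqrt{D_{k-1}/D_1},\ 2\Delta/D_{k-1}\big\}\Big\rceil\Big\}. \tag{4}$$

> **Algorithm 2**
>
> 1. Let $K\ge1$ be the least index with $D_K\ge2\Delta$. Build a level-$K$ fork at $x_0$.
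> 2. Apply procedure (F3) to the first and last points of its two chains.

Step 1 uses no passes. Its models $Q_z$ and estimates $\hat\Sigma$ are obtained by sampling, as specified in Lemma 4.3 and Theorem 4.1.

## 3 Lipschitzian Smoothness with One Flat Direction

**Definition 3.1 (H-smoothness).** A $C^2$ function $f$ is *H-smooth with constant $L$* if

$$\|\operatorname{Hess}f(y)-\Gamma\operatorname{Hess}f(x)\Gamma^{-1}\|_{op}\le L\|w\|$$

whenever $y=\operatorname{Exp}_xw$, where $\Gamma$ is taken along this geodesic.

Integration along the geodesic gives

$$\begin{aligned}
\big|f(y)-f(x)-\langle\operatorname{grad}f(x),w\rangle-\tfrac12\langle\operatorname{Hess}f(x)w,w\rangle\big|&\le\tfrac L6\|w\|^3,\\
\big\|\Gamma^{-1}\operatorname{grad}f(y)-\operatorname{grad}f(x)-\operatorname{Hess}f(x)w\big\|&\le\tfrac L2\|w\|^2 .
\end{aligned} \tag{5}$$

The next lemma combines two classical facts, the Ricci identity and Landau's interpolation inequality.

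**Lemma 3.1.** *Let $\mathcal N$ be $\kappa$-curved, and let $f$ be H-smooth on $\mathcal M$ with constant $L$. Then $\|P\operatorname{grad}f\|\le G$ everywhere. Moreover, fix an anchor $x\in\mathcal M$ and put*

$$\hat f=f-\partial_tf(x)\,(t-t(x))-\tfrac12\partial_t^2f(x)\,(t-t(x))^2. \tag{6}$$

*Then $\hat f$ is H-smooth with constant $L$, $\|\operatorname{grad}\hat f(x)\|\le G$, and $\|\operatorname{Hess}\hat f\|_{op}\le4\sqrt{GL}$ within distance $R$ of $x$.*

*Proof.* The Hessian is locally Lipschitz. It is therefore differentiable almost everywhere, with $\|\nabla_u\operatorname{Hess}f\|_{op}\le L\|u\|$. Weak partial derivatives commute, so the Ricci identity

$$\mathrm{Rm}(u,v)\operatorname{grad}f=(\nabla_u\operatorname{Hess}f)v-(\nabla_v\operatorname{Hess}f)u$$

holds almost everywhere. Since $\mathrm{Rm}(u,v)e=0$, it gives $\kappa\|P\operatorname{grad}f\|\le2L$. By continuity, this holds everywhere.

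Along a unit-speed geodesic, let $\varphi(s)$ be $P\operatorname{grad}f$ in a parallel frame. Then $\|\varphi\|\le G$ and $\|\varphi(s)-\varphi(-s)-2s\varphi'(0)\|\le Ls^2$. Taking $s=\sqrt{2G/L}$ gives $\|P\operatorname{Hess}f\|_{op}\le\sqrt{2GL}$.

A quadratic in $t$ has parallel Hessian, so $\hat f$ is H-smooth with constant $L$. At $x$, its gradient is $P\operatorname{grad}f(x)$. Its Hessian there is $PH+(I-P)HP$, where $H=\operatorname{Hess}f(x)$, and has norm at most $2\sqrt{2GL}\le3\sqrt{GL}$. Moving a distance $R$ adds at most $LR=\sqrt{GL}$. ∎

**Lemma 3.2.** *For $p\ge2$, the manifold $\{X\in\mathcal S^p_{++}:\det X=1\}$ is $(2p)^{-1/2}$-curved.*

*Proof.* By homogeneity we may work at $I$, where $\mathrm{Rm}(U,V)W=-\frac14[[U,V],W]$. After an orthogonal conjugation, $W=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_p)$. If $W$ is traceless and has unit norm, its eigenvalues have variance $1/p$, so $\lambda_1-\lambda_p\ge2/\sqrt p$. For $U=(E_{11}-E_{pp})/\sqrt2$ and $V=(E_{1p}+E_{p1})/\sqrt2$, we get $\|\mathrm{Rm}(U,V)W\|=\sqrt2(\lambda_1-\lambda_p)/4\ge(2p)^{-1/2}$. ∎

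## 4 Complexity Analysis of the Proposed Algorithm

**Assumption 1.** Each $f_i$ is H-smooth with constant $L$, and $F(x_0)-\inf F\le\Delta$.

**Assumption 2.** $\mathcal N$ is $\kappa$-curved for some $\kappa>0$, and $0<\epsilon\le L/\kappa$.

Both are in force throughout this section. Lemmas 4.1 and 4.2 show that accurate estimates produce valid forks. Lemma 4.3 and Theorem 4.1 bound the cost of the estimates.

**Lemma 4.1.** *Let $\hat F$ be obtained from $F$ by (6), for some anchor. Suppose that*

$$\|v_z-\operatorname{grad}\hat F(z)\|\le Lr^2/2,\qquad\|U_z-\operatorname{Hess}\hat F(z)\|_{op}\le Lr/2. \tag{7}$$

*Then the level-0 construction is a $(D_0,r,1)$-fork at $z$.*

*Proof.* Property (F1) holds by construction. By (5) and (7),

$$|\hat F(\operatorname{Exp}_zw)-\hat F(z)-Q_z(w)|\le Lr^3=\gamma/2\qquad(\|w\|\le r). \tag{8}$$

For $s=0$, the point $w=0$ is feasible in (3), so the optimal value is at most $0$. Since $F-\hat F$ depends only on the height, (8) gives (F2).

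For (F3), one pass at the anchor determines the quadratic $\phi$ with $F-\hat F=\phi(t)$. Define

$$M(w)=Q_z(w)+\phi\big(t(z)+\langle w,e\rangle\big)-\phi\big(t(z)\big)+64L\|w\|^3.$$

The added term is constant on each feasible set of (3), so $w_s$ also minimizes $M$ on that set. By (8), the slack of the point with parameter $s$ is within $\gamma/2$ of $-F(z)-M(w_s)$. The two drops therefore give

$$s_-\le s_2'<s_1'\le0\le s_1<s_2\le s_+,\qquad M(w_{s_1'})<M(w_{s_2'}),\qquad M(w_{s_1})<M(w_{s_2}).$$

Minimize $M$ over $\{\|w\|\le r,\ s_2'\le\langle w,e\rangle\le s_2\}$. The minimum is attained at some $w_s$ with $s_2'<s<s_2$. By the definition of $s_\pm$, we have $\|w_s\|<r$. Hence $w_s$ is an unconstrained local minimizer of $M$.

Write $M(w)=\langle\tilde v,w\rangle+\frac12\langle\tilde Uw,w\rangle+64L\|w\|^3$. The pair $(\tilde v,\tilde U)$ satisfies (7) with $F$ in place of $\hat F$. The necessary optimality conditions give $\|\tilde v+\tilde Uw_s\|\le192Lr^2$ and $\tilde U\succeq-384LrI$. At $y=\operatorname{Exp}_zw_s$, H-smoothness and (5) now yield

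$$\|\operatorname{grad}F(y)\|\le194Lr^2\le\epsilon,\qquad\lambda_{\min}(\operatorname{Hess}F(y))\ge-386Lr\ge-\sqrt{L\epsilon}.\qquad∎$$

**Lemma 4.2.** *Let $D\ge32\gamma$ and $m\ge2$. Suppose that every fork built in Algorithm 1 is a $(D,\rho,q)$-fork, and that $|\hat\Sigma-\Sigma|\le D/16$ in every step. Then the output is an $(mD/4,\ m\rho,\ q+O(\log m))$-fork at $x$.*

*Proof.* **Invariants and (F2).** After each round, each side satisfies the following.

- **(I1)** The first point of the bottom piece, or the tip if the stack is empty, has height $t(x)$ and slack at least $-F(x)-\gamma$.
- **(I2)** The first point of every other piece has the same height as the last point of the piece below it, and its slack is larger by at least $\gamma$.
- **(I3)** If the stack is nonempty, the tip has the same height as the last point of the top piece, and at least the same slack.

The first round shifts labels by $0$, so the invariants follow from (F2). Later, the first points of a fork requested at $b$ have slack at least

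$$S(b)+D/4-\gamma\ge S(b)+7D/32. \tag{9}$$

Thus restarts and pushes preserve the invariants. In a retreat, $\Sigma\ge-3D/16$. By (9) and (I3),

$$S(c_{t_1})-S(a_{t_1})=\Sigma+S(c_{t_2})-S(a_{t_2})\ge-\frac{3D}{16}+\frac{7D}{32}>0.$$

This is (I3) for the restricted piece. If the piece is removed, combine this inequality with (I2), or with (I1) if it was the bottom piece.

The invariants show that the outputs are chains starting at height $t(x)$. They also give (F2), including when the lowest pieces are single points.

**Property (F1).** Every new tip belongs to a fork built in the current round. Hence all points constructed in $l$ rounds lie within $l\rho$ of $x$.

Consider one side during $j$ consecutive rounds that begin with a restart and contain no other restart. A removal raises the label of the tip by at most $D/4$. In any other round the new tip is the last point of a requested chain, so the label falls by at least $3D/4$. For the restart, this is measured from the tip at which the fork was requested.

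Each removed piece was placed on the stack in an earlier one of these rounds. So at most $j/2$ rounds are removals, and the label falls by at least $jD/4$ in total. By induction over the restarts, both tips have label at most $-(l+1)D/4$ after $l$ rounds. In particular, every shift is nonpositive. This proves (F1).

**Property (F3).** Suppose a drop is given in each output chain. Both stacks are then nonempty, and their bottom pieces come from the same fork, namely that of the last restart. Let $A_1,\dots,A_J$ be the upward pieces, from the bottom, and let $\mathcal F_k$ be the fork that supplied $A_k$.

*First bisection.* Let $(a,a')$ be the upward drop. If $a'$ is the tip, replace it by the last point of $A_J$, which (I3) permits. Say $a\in A_j$ and $a'\in A_{j'}$, with $j\le j'$. Put

$$\sigma_j=S(a),\qquad\sigma_k=S(\text{first point of }A_k)\ \ (j<k\le j'),\qquad\sigma_{j'+1}=S(a')+\gamma .$$

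Since $\sigma_{j'+1}<\sigma_j$, bisection finds an index $i$ with $\sigma_i\ge\sigma_j>\sigma_{i+1}$. This gives a drop $\Pi_i$ inside $A_i$, starting at the point that defines $\sigma_i$. If $i=j'$, it ends at $a'$. If $i<j'$, it ends at the last point of $A_i$, whose slack is at most $\sigma_{i+1}-\gamma$ by (I2).

*Second bisection.* For $2\le k\le i$, the piece $A_k$ was pushed onto $A_{k-1}$ in a step with $\Sigma<-D/16\le-2\gamma$. That step involved a pair $\Pi_{k-1}$ on the upward chain of $\mathcal F_{k-1}$ and a pair $\Pi_k'$ on the downward chain of $\mathcal F_k$. As $\Sigma<-2\gamma$, at least one of these two pairs is a drop.

Check whether $\Pi_1$ is a drop. If it is not, bisection finds $k$ such that $\Pi_k$ is a drop and $\Pi_{k-1}$ is not. Then $\Pi'_k$ is a drop, so we have a drop in each chain of $\mathcal F_k$.

If $\Pi_1$ is a drop, repeat both bisections on the downward side. Either they find a fork with a drop in each chain, or they find a drop in the downward chain of $\mathcal F_1$. In the latter case $\mathcal F_1$ is such a fork.

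This takes $O(\log m)$ passes. Applying (F3) to the fork found takes at most $q$ more. ∎

For the next two results, each sample average is allowed to fail with probability $\delta'$, conditionally on the past. We put $\iota=\log(2d/\delta')$. All averages use fresh uniform indices.

**Lemma 4.3.** *The level-1 construction at $x$ can be carried out with $O(n\iota)$ SO calls. If no average fails, it is a $(D_1,R,O(\log 2n))$-fork. Moreover, $D_1=\Theta(\epsilon R)$.*

*Proof.* Write $m=m_1=\Theta(n^{1/4})$. Then $D_1=16mLr^3=\Theta(\epsilon R)$. Use $x$ as the anchor in (6). The derivatives of $\hat f_i$ at a point cost two SO calls, and $\hat F$ is the average of the $\hat f_i$.

A fork in round $l+1$ is built at the end of a sequence $x=z_0,z_1,\dots,z_l$, where $z_{k+1}$ belongs to a fork built at $z_k$ in round $k+1$. Consecutive points are joined by geodesics of length at most $r$. The resulting broken geodesic stays within $R$ of $x$.

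Let $v_x$ be a sample average for $\operatorname{grad}\hat F(x)$ with accuracy $Lr^2/16$. By Lemma 3.1, it costs $O(n\iota)$ calls.

For $l\ge1$, let $2^j$ be the largest power of two dividing $l$, and put $z'=z_{l-2^j}$. With $\Gamma$ taken along the broken geodesic from $z'$ to $z_l$, Lemma 3.1 gives

$$\|\operatorname{grad}\hat f_i(z_l)-\Gamma\operatorname{grad}\hat f_i(z')\|\le4\sqrt{GL}\,2^jr\le4G\,2^j/m .$$

Estimate the mean of this difference to accuracy $\frac{Lr^2}{16}(2^j/m)^{1/4}$, and add $\Gamma v_{z'}$ to obtain $v_{z_l}$. Unrolling this recursion uses each $j$ at most once. The total error is therefore at most

$$\frac{Lr^2}{16}\Big(1+\frac1{1-2^{-1/4}}\Big)<\frac{Lr^2}2.$$

An estimate with index $j$ costs $O(1+n\iota(2^j/m)^{3/2})$ calls, and there are at most $2m/2^j$ of them. The sum over $2^j\le m$ is $O(n\iota)$.

Let $U_z$ be a sample average of $\operatorname{Hess}\hat f_i(z)$ with accuracy $Lr/2$. It costs $O(n^{1/2}\iota)$ calls, and at most $2m$ such averages are needed. Thus (7) holds for every level-0 fork.

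It remains to supply $\hat\Sigma$. The heights $t_1$ and $t_2$ each occur in $\Sigma$ once with each sign, so $\Sigma$ is unchanged when $F$ is replaced by $\hat F$. Each bracket in $\Sigma$ involves two points of a single level-0 fork. By (8), the model of that fork gives their difference in $\hat F$ to within $2Lr^3$. We obtain $\hat\Sigma$ with error at most $4Lr^3=D_0/16$, without further calls.

Since $D_0=32\gamma$, Lemmas 4.1 and 4.2 apply. ∎

**Theorem 4.1.** *Under Assumptions 1 and 2, for any $\delta\in(0,1)$, Algorithm 2 returns an $(\epsilon,\sqrt{L\epsilon})$-second-order stationary point with probability at least $1-\delta$. It uses $O(\log(2nT))$ passes and*

$$O\big(nT\,\log^7(2T)\,\log(2dnT/\delta)\big)$$

*further SO calls, with absolute constants. The total number of calls is*

$$\tilde O\Big(N+\frac{L^2}{\kappa^2\epsilon^2}+\frac{L^2\Delta}{\kappa^{3/2}\epsilon^3}\Big).$$

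*Proof.* **Number of levels.** Put $\Lambda_k=D_k/D_1$. By (4), $B_k^2\le4\Lambda_{k-1}$ for $2\le k\le K$, and

$$\Lambda_k\ge\max\{2\Lambda_{k-1},\Lambda_{k-1}^{3/2}\}\qquad(2\le k<K).$$

If $K\ge2$, then $D_K\le4\Delta$. In all cases, therefore, $\Lambda_K=O(T)$ and $(3/2)^K=O(\log2T)$. As $16<(3/2)^7$, we have $16^K=O(\log^7 2T)$.

**Estimates at levels $k\ge2$.** The points of a level-$k$ construction lie within $\rho_k=4^{k-1}\Lambda_kR$ of its base. Apart from known labels, $\Sigma$ is the mean over $i$ of

$$[f_i(a_{t_1})-f_i(c_{t_1})]+[f_i(c_{t_2})-f_i(a_{t_2})].$$

Each bracket compares two points of equal height. By Lemma 3.1, the sum has absolute value at most $4G\rho_k$. A sample average with accuracy $D_{k-1}/16$ thus costs

$$O\big((G\rho_k/D_{k-1})^2\iota\big)=O(16^kB_k^2\,n\iota)=O(16^k\Lambda_{k-1}\,n\iota).$$

**Sampling cost.** Let $W_k$ be the cost of a level-$k$ fork. It uses at most $2m_k=8B_k$ forks of the previous level and as many estimates. Hence

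$$\frac{W_k}{\Lambda_k}\le8\,\frac{W_{k-1}}{\Lambda_{k-1}}+O(16^kn\iota).$$

With Lemma 4.3, this gives $W_K=O(16^K\Lambda_Kn\iota)=O(nT\iota\log^7 2T)$.

There are $O(m_18^K\Lambda_K)$ sample averages in total. We may therefore choose $\delta'$ so that none fails with probability at least $1-\delta$, while $\iota=O(\log(2dnT/\delta))$.

**Correctness.** On this event, Lemmas 4.2 and 4.3 show that step 1 produces a $(D_K,\rho_K,q)$-fork with

$$q=O\Big(\sum_{k\le K}\log m_k\Big)=O(\log(2nT)).$$

We have $D_K\ge\max\{2\Delta,32\gamma\}>\Delta+2\gamma$. The last point of either chain consequently has slack at most

$$-D_K-\inf F<-F(x_0)-2\gamma .$$

By (F2), the first and last points of each chain form a drop, and (F3) returns a solution. On the complementary event we also stop after $q$ passes, so the bound on the number of calls is deterministic. ∎

Together with Lemma 3.2, the theorem gives the following.

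**Corollary 4.1.** *On $\mathcal S^p_{++}$ with $p\ge2$, under Assumption 1 and for $\epsilon\le L$, a solution can be found with probability at least $2/3$ using*

$$\tilde O\big(N+pL^2\epsilon^{-2}+p^{3/4}L^2\Delta\epsilon^{-3}\big)$$

*SO calls.*

## 5 Optimality over Positive Definite Matrices

In this section $p\ge2$ is fixed, and constants may depend on $p$. By homogeneity, we take $x_0=I$.

### 5.1 A Family of Objectives

Define functions $u$ and $h$ on $\mathcal S^p_{++}$ by

$$u(X)=\frac{X_{12}}{X_{11}},\qquad2^{-h(X)}=\frac{\sqrt{X_{11}X_{22}-X_{12}^2}}{X_{11}}.$$

The isometries $X\mapsto BXB^\top$, with $B$ lower triangular with positive diagonal, act transitively. Such an isometry multiplies both $u$ and $2^{-h}$ by $B_{22}/B_{11}$, and then adds $B_{21}/B_{11}$ to $u$. Hence $\|\nabla^lh\|$ and $2^h\|\nabla^lu\|$ are constant for each $l\ge1$.

At $I$, we have $du(U)=U_{12}$ and $dh(U)=(U_{11}-U_{22})/(2\ln2)$. It follows that $\operatorname{grad}h$ and $2^h\operatorname{grad}u$ are everywhere orthogonal, with constant nonzero lengths.

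Fix two smooth functions:

- $\alpha(s)=\int_{-\infty}^s\beta$, where $\beta\ge0$ is even, vanishes outside $(-1,1)$, and satisfies $\sum_{k\in\mathbb Z}\beta(s-k)=1$.
- An even function $\omega$, nonincreasing on $[0,\infty)$, with $\omega=1$ on $[0,1]$, $\omega(7)\ge3/4$, $\omega'<0$ on $[2,7]$, and $\omega=0$ on $[8,\infty)$.

Put $\psi_{k,j}=\alpha(h-k)\,\omega(2^ku-j)$. For an integer $J\ge1$ and $\zeta\in[0,1)$, let $j_k=\lfloor2^k\zeta\rfloor$, and define

$$\Phi^0=h-2\sum_{k\le0}(\psi_{k,0}-1),\qquad\Phi_\zeta=\Phi^0-2\sum_{k=1}^J\psi_{k,j_k},\qquad I_k=\{X:|2^ku(X)-j_k|\le8\}.$$

The first sum is locally finite. Since $j_{k+1}\in\{2j_k,2j_k+1\}$, we have $I_{k+1}\subset I_k$.

**Lemma 5.1.** *There are constants $C_1,c_1>0$, independent of $J$ and $\zeta$, such that:*

*(a) $\sum_{k,j\in\mathbb Z}\|\nabla^3\psi_{k,j}\|\le C_1$ everywhere;*

*(b) $\Phi_\zeta(I)-\inf\Phi_\zeta\le J+1$;*

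*(c) $\|\operatorname{grad}\Phi_\zeta\|\ge c_1$ outside $I_J$.*

*Proof.* (a) The support of $\psi_{k,j}$ lies in $\{k\le h+1,\ |2^ku-j|\le8\}$. There, the derivatives of $2^ku$ of orders one to three are $O(2^{k-h})$. So are those of $\alpha(h-k)$, since they vanish unless $|h-k|\le1$. Thus $\|\nabla^3\psi_{k,j}\|=O(2^{k-h})$. At most $17$ values of $j$ contribute for each $k$, and $\sum_{k\le h+1}2^{k-h}\le4$.

(b) Replacing $\omega$ by $1$ gives a function $\chi(h)\le\Phi_\zeta$, with $\chi(0)=\Phi_\zeta(I)$. Its derivative is $1-2\sum_{k\le J}\beta(h-k)$. This equals $-1$ for $h\le J$, equals $1$ for $h\ge J+1$, and is always at least $-1$. Hence $\inf\chi\ge\chi(0)-J-1$.

(c) Write $\tau_k=2^ku-j_k$, so that $\tau_k-2^k(u-\zeta)\in[0,1)$. Then $\operatorname{grad}\Phi_\zeta=a\operatorname{grad}h+b\,2^h\operatorname{grad}u$, where

$$a=1-2\sum_{k\le J}\beta(h-k)\,\omega(\tau_k),\qquad b=-2\sum_{k\le J}2^{k-h}\alpha(h-k)\,\omega'(\tau_k).$$

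Outside $I_J$ there is an integer $l\le J$ with $3<2^l|u-\zeta|\le6$. We distinguish three cases.

- If $h\le l$, only indices $k\le l$ have $\beta(h-k)\ne0$. For these $|\tau_k|\le7$, so $a\le-1/2$.
- If $h\ge l+2$, only indices $k\ge l+2$ have $\beta(h-k)\neq0$. For these $|\tau_k|>11$, so $a=1$.
- Suppose $l<h<l+2$. If $\omega'(\tau_k)\ne0$, then $|\tau_k|>1$, and $\tau_k$ has the sign of $u-\zeta$. All terms of $b$ therefore have the same sign. The term $k=l$ gives $|b|\ge\frac14\min_{[2,7]}|\omega'|$. ∎

### 5.2 The Lower Bound

**Theorem 5.1.** *For each $p\ge2$ there is $c>0$ with the following property. Let $\epsilon\le c\min\{L,\Delta\}$ and $N\ge L^2/\epsilon^2$. Suppose a randomized algorithm makes at most $q$ SO calls and, on every instance on $\mathcal S^p_{++}$ satisfying Assumption 1, returns $X$ with $\|\operatorname{grad}F(X)\|\le\epsilon$ with probability at least $2/3$. Then*

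$$q\ge c\,\big(N+L^2\Delta\epsilon^{-3}\big).$$

*Proof.* **The term $N$.** As in [5], we hide a linear term in one component. Take $f_i=\epsilon^2t^2/\Delta$, and add $\pm2N\epsilon t$, with a random sign, to one uniformly random component. Assumption 1 holds, and the $\epsilon$-stationary sets for the two signs are disjoint. The success probability is at most $\frac12+\frac q{2N}$, so $q\ge N/3$.

**The instance for the second term.** Put $\lambda=2\epsilon/c_1$ and $J=\lfloor\Delta/\lambda\rfloor-1$. Let $\theta$ be the least multiple of $1/N$ with $\theta\ge C_2\epsilon/L$, where $C_2\ge1$ is a constant fixed below. For small $c$,

$$N^{-1/2}\le\theta\le2C_2\epsilon/L\le1/32 .$$

Draw $\zeta$ uniformly from $[0,1)$, and let $N_0=\lfloor N/2\rfloor$. Given $\zeta$, draw independent *columns* $\xi_{k,j}\in\{0,1\}^N$ for $1\le k\le J$ and $0\le j<2^k$. Each column is uniform subject to having $N_0+\theta N$ ones if $j=j_k$, and $N_0$ ones otherwise. Set

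$$f_i=\lambda\Phi^0-\frac{2\lambda}\theta\sum_{k,j}\Big(\xi_{k,j}(i)-\frac{N_0}N\Big)\psi_{k,j}.$$

Then $F=\lambda\Phi_\zeta$ exactly. By Lemma 5.1(a), $\|\nabla^3f_i\|=O(\lambda/\theta)$, which is at most $L$ for a suitable $C_2$. With part (b), this gives Assumption 1. By part (c), every successful output lies in $I_J$.

Strengthen the oracle so that a call at $(i,X)$ reveals all entries $\xi_{k,j}(i)$ with $|2^ku(X)-j|\le8$. These determine $f_i$ near $X$. By averaging, we may fix the algorithm's random seed and keep success probability at least $2/3$ over the random instance. Put $\nu=\lfloor\theta^{-2}/1000\rfloor$, so that $1\le\nu\le N/1000$. Append $\nu$ calls at the output point.

**Cost of eight levels.** Fix $0\le k\le J-8$. Mark the first $\nu$ calls made in $I_k$, and stop the run after the $\nu$-th marked call if there is one. Let $Y$ be the number of marked calls, and let $Z$ be the number of them in $I_{k+8}$. Success implies $Y=\nu$, so $\mathbb EY\ge2\nu/3$.

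Let $\mathbb P$ be the joint law of $\zeta$ and the stopped transcript. Let $\mathbb P^0$ be the corresponding law when all columns of levels above $k$ have $N_0$ ones. Under $\mathbb P^0$, given $j_k$, the transcript is independent of $\zeta$, and $j_{k+l}$ is uniform on $2^l$ values. A marked call thus lies in $I_{k+l}$ with conditional probability at most $17\cdot2^{-l}$. This has two consequences:

- $\mathbb E^0Z\le17\nu/256$.
- Under $\mathbb P^0$, the expected number of revealed entries of the columns $\xi_{k+l,j_{k+l}}$, over all $l\ge1$, is at most $17\nu$.

Given $\zeta$, only these columns have different laws under $\mathbb P$ and $\mathbb P^0$. Suppose $v<\nu$ entries of such a column are known, of which $w$ are ones. The next entry is a one with probability

$$\pi^0=\frac{N_0-w}{N-v}\ \text{ under }\mathbb P^0,\qquad\pi=\pi^0+\frac{\theta N}{N-v}\ \text{ under }\mathbb P.$$

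Both probabilities lie in $[3/8,5/7]$, and they differ by at most $8\theta/7$. The relative entropy of this entry is at most $(\pi-\pi^0)^2/(\pi(1-\pi))\le7\theta^2$. By the chain rule,

$$\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P)\le119\,\nu\theta^2\le1/8.$$

Pinsker's inequality bounds the total variation distance by $1/4$. Therefore $\mathbb EZ\le17\nu/256+\nu/4<\nu/3$. The expected number of calls in $I_k\setminus I_{k+8}$ is at least $\mathbb E(Y-Z)\ge\nu/3$.

**Summation.** The sets $I_k\setminus I_{k+8}$, for $k=0,8,16,\dots$, are disjoint. Hence

$$q+\nu\ge\lfloor J/8\rfloor\,\nu/3 .$$

Here $\nu=\Omega(L^2/\epsilon^2)$ and $J=\Omega(\Delta/\epsilon)$, and $J$ is large when $c$ is small. So $q=\Omega(L^2\Delta\epsilon^{-3})$. ∎

## 6 Conclusions

For every fixed $p\ge2$, small $\epsilon$ and $N\ge L^2/\epsilon^2$, Corollary 4.1 and Theorem 5.1 determine the second-order oracle complexity of H-smooth finite sums on $\mathcal S^p_{++}$:

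$$\tilde\Theta\big(N+L^2\Delta\epsilon^{-3}\big).$$

The flat direction forces an algorithm to read a constant fraction of the data, but logarithmically many passes suffice, and all of them can be made after the sampling has ended. The upper bound holds on any product of a line with a $\kappa$-curved manifold.

These results concern oracle calls, and we make no claim about running time. We have not determined the optimal logarithmic factors, the dependence on $p$, or the complexity for $N<L^2/\epsilon^2$. By (2), Theorem 4.1 cannot extend with the same constants to flat factors of arbitrary dimension. Our argument uses the ordering of the line, and we leave the case of two flat directions open.
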